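# Secret Key Generation from Gaussian Sources with Partially Private Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-way secret key generation over $L$ rate-limited links that are private from some eavesdroppers and public to others. Each eavesdropper taps its own set of links and has its own side information, and one key must be concealed from each of them. For vector Gaussian sources and arbitrary tapped sets, we determine the key capacity under one assumption: every eavesdropper's observation is either equivalent to a fixed observation $Z$, which need not be comparable with Bob's, or degraded with respect to both $Z$ and Bob's observation. The code uses multiple descriptions that are conditionally independent given $Z$. The converse rests on an extremal inequality for a chain of $L+1$ auxiliary random variables. For a scalar source we also treat eavesdroppers of arbitrary strengths. The capacity is then found exactly for nested tapped sets. For arbitrary sets it equals the value of a linear program, up to an error quadratic in the total link rate.

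**Index Terms.** Extremal inequality, multiple descriptions, secret key generation, submodularity, vector Gaussian sources, wiretap sets.

## I. Introduction

In the source model of Ahlswede and Csiszár [1] and Maurer [2], Alice and Bob turn correlated observations into a secret key by public discussion. Csiszár and Narayan [3] found the key capacity when the discussion is one-way and rate-limited. Watanabe and Oohama [4] evaluated it for vector Gaussian sources, and Liu, Cuff and Verdú [5] gave a water-filling form for product sources.

Cao and Kang [6] and Xu and Cao [7] added a private link that the eavesdropper cannot read, and found the capacity for discrete and for vector Gaussian sources, respectively. Their model is a solvable case of key generation from sources and a broadcast channel [8]. One motivation in [7] is a relay network, in which curious relays provide the public link and honest relays provide the private one.

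This example raises a question: private from whom? A curious relay reads its own link but not its neighbor's, while a distant listener may record every link and know little about the source. We therefore consider $L$ links and several eavesdroppers, each with its own tapped set and side information. This creates a conflict. A link can carry fresh random bits or a description of the source. Against an eavesdropper who reads every link, only the description is useful. Against one who misses the link but observes the source better than Bob, fresh bits are worth more, because she can partly predict the description. Alice must decide how much predictable information to send, and on which links.

Several eavesdroppers have been considered for compound sources [9] and for Gaussian secret sharing [10], where all communication is public. Arbitrary tapped sets are familiar from wiretap networks [11], [12], which have no correlated sources. To our knowledge, the capacity with both features was not known.

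The main difficulty is that the tapped sets need not be nested. In a superposition code such as that of [7], an outer layer is only useful together with the layers beneath it, which suits one ordering of the links from public to private. We instead orthogonalize the layers conditionally on an eavesdropper's observation. The predictable part of each description then stays on its own link, whichever links are tapped. The construction adapts Gram–Schmidt quantization [14] for the Gaussian multiple description problem [13]. For the converse, Edmonds' greedy ordering [15] reduces each weighted sum of secrecy constraints to nested ones. We solve the nested problem by an extremal inequality, proved with the rotation method of Geng and Nair [16]. Eavesdroppers of different strengths are handled by combining Costa's entropy power inequality [17] with the Lovász extension [18].

Section II states the problem and the results. Section III describes the code. Section IV proves the converse for vector sources, Section V treats scalar sources, and Section VI concludes.

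## II. Problem Statement and Main Results

Logarithms are natural. We write $[L]=\{1,\dots,L\}$ and $[0]=\emptyset$. For $B\subseteq[L]$, let $B^c=[L]\setminus B$, $x(B)=\sum_{l\in B}x_l$ and $M_B=(M_l)_{l\in B}$.

### A. Vector Gaussian Sources

Alice, Bob and the eavesdroppers $j\in\mathcal J$, a finite nonempty set, observe $n$ i.i.d. copies of
$$X\sim\mathcal N(0,\Sigma_X),\qquad Y=\mathbf H_YX+N_Y,\qquad Z_j=\mathbf H_jX+N_j .$$
Here $X\in\mathbb R^p$, $\Sigma_X\succ0$, and the noises are standard Gaussian and independent of $X$. Only the laws of $(X,Y)$ and $(X,Z_j)$ matter, so we take the noises to be mutually independent. Put
$$\Sigma_Y=\operatorname{cov}(X|Y)=(\Sigma_X^{-1}+\mathbf H_Y^T\mathbf H_Y)^{-1},\qquad \Sigma_j=\operatorname{cov}(X|Z_j).$$
If $\Sigma_j\succeq\Sigma_Y$, then $\mathbf H_j=\mathbf D\mathbf H_Y$ for a contraction $\mathbf D$, so $Z_j$ is stochastically degraded with respect to $Y$. The same holds for any two observations.

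There are $L$ noiseless links from Alice to Bob, with rates $R_l>0$ and total rate $R=R([L])$. Eavesdropper $j$ taps the links in $A_j\subseteq[L]$. A coalition is modeled as one more eavesdropper. A code of length $n$ consists of

- a possibly randomized encoder, which maps $X^n$ to messages $M_l\in[1:e^{nR_l}]$, $l\in[L]$, and a key $K$ in a finite set $\mathcal K$;
- a decoder, which maps $(Y^n,M_{[L]})$ to an estimate $\hat K$.

**Definition 1.** A rate $R_K$ is achievable if some sequence of codes satisfies $\liminf\frac1n\log|\mathcal K|\ge R_K$, $\Pr\{K\ne\hat K\}\to0$, and
$$\log|\mathcal K|-H(K|Z_j^n,M_{A_j})\to0\qquad\text{for every } j\in\mathcal J. \tag{1}$$
The capacity $C$ is the supremum of the achievable rates.

Our converses only need the left side of (1) to be $o(n)$.

Fix an observation $Z=\mathbf H_ZX+N_Z$ of the same form, with $\Sigma_Z=\operatorname{cov}(X|Z)$. No order between $\Sigma_Z$ and $\Sigma_Y$ is assumed. For $S\succeq0$, let
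$$f_Y(S)=\tfrac12\log|I+\Sigma_YS|,\qquad f_j(S)=\tfrac12\log|I+\Sigma_jS|,\qquad g_j=f_j-f_Y,$$
and define $f_Z$ and $g_Z$ likewise. For the test channel $U=S^{1/2}X+N$ with $N$ standard Gaussian, $f_Y(S)=I(U;X|Y)$ and $g_j(S)=I(U;Y)-I(U;Z_j)$.

**Definition 2.** A *layering* is a permutation $\pi$ of $[L]$ together with matrices $0=S_0\preceq S_1\preceq\dots\preceq S_{L+1}$. It determines
$$y_{\pi(l)}=f_Y(S_l)-f_Y(S_{l-1}),\qquad d_{\pi(l)}=g_Z(S_{l-1})-g_Z(S_l),\qquad l\in[L],$$
$$r=f_Y(S_{L+1}),\qquad \bar g_j=g_j(S_{L+1}).$$
A *mixture* is a finitely supported distribution on layerings, and for a mixture the same letters denote averages. A mixture is *feasible* if $r\le R$ and $y_l\le R_l$ for all $l$.

One may read $y_l$ as the rate of the description on link $l$, and $d_l$ as the part of it that is predictable from $Z$.

**Theorem 1.** *Suppose that $\mathcal J$ is partitioned into insiders $j\in\mathcal I$, with $\Sigma_j=\Sigma_Z$, and outsiders $j\in\mathcal O$, with $\Sigma_j\succeq\Sigma_Y$ and $\Sigma_j\succeq\Sigma_Z$. Then, for arbitrary tapped sets,*
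$$C=\sup_{\text{feasible mixtures}}\ \min_{j\in\mathcal J}\rho_j,\qquad
\rho_j=\begin{cases}R(A_j^c)+\bar g_j+d(A_j),&j\in\mathcal I,\\ R(A_j^c)+\bar g_j,&j\in\mathcal O.\end{cases}\tag{2}$$

*Proof.* See Sections III and IV. ∎

By Carathéodory's theorem, mixtures of at most $2L+|\mathcal J|+2$ layerings suffice.

**Remark 1.** The model of [7] has $L=2$ and one eavesdropper, who taps link 1. The expressions of [7, Th. 2] are those of the layering with $\pi$ the identity, $S_2=S_1$, and
$$\Sigma_X-\mathbf B_1=(\Sigma_X^{-1}+S_1)^{-1},\qquad \Sigma_X-\mathbf B_1-\mathbf B_2=(\Sigma_X^{-1}+S_3)^{-1}.$$
In that case one can always take $\mathbf B_1=0$. Indeed, dropping the constraint on $R_1$ alone from [7, Th. 1] leaves $R_2$ plus the bound of [4] at rate $R_1+R_2$, and by [4] a single layer attains that bound. Example 1 shows that several eavesdroppers behave differently.

### B. Scalar Gaussian Sources

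Let $p=1$ and $\gamma_j=\Sigma_j/\Sigma_Y$. Call eavesdropper $j$ *strong* if $\gamma_j<1$, and *weak* otherwise. If $f_Y(S)=r$, then $g_j(S)=\Gamma_{\gamma_j}(r)$, where
$$\Gamma_\gamma(r)=\tfrac12\log\big(\gamma+(1-\gamma)e^{-2r}\big).$$
This function vanishes at $0$ and has slope $\gamma-1$ there. It is increasing and strictly concave for $\gamma>1$, and decreasing and strictly convex for $\gamma<1$. Define
$$\rho(\gamma,A,r)=\begin{cases}R(A^c)+\Gamma_\gamma(r),&\gamma\ge1,\\ R(A^c)+\Gamma_\gamma(r)-\Gamma_\gamma(\min\{r,R(A)\}),&\gamma<1.\end{cases}$$

**Theorem 2.** *For a scalar source the following hold.*

*1) Suppose that all strong eavesdroppers have the same $\gamma_j=\gamma<1$, and put $\delta=-\Gamma_\gamma$. For arbitrary tapped sets,*
$$C=\max_{r,d}\ \min\Big\{\min_{j\text{ strong}}\big[R(A_j^c)-d(A_j^c)\big],\ \min_{j\text{ weak}}\big[R(A_j^c)+\Gamma_{\gamma_j}(r)\big]\Big\},$$
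*where $0\le r\le R$ and $d$ ranges over*
$$d\ge0,\qquad d([L])=\delta(r),\qquad d(B)\le\delta(R(B))\ \text{ for all }B\subseteq[L].\tag{3}$$

*2) Suppose that the tapped sets of the strong eavesdroppers are totally ordered by inclusion. For arbitrary $\gamma_j$,*
$$C=\max_{0\le r\le R}\ \min_j\rho(\gamma_j,A_j,r).$$

*3) For arbitrary $\gamma_j$ and arbitrary tapped sets,*
$$C_{\rm LP}-R^2\max_j\gamma_j(\gamma_j-1)^+\ \le\ C\ \le\ C_{\rm LP},$$
*where*
$$C_{\rm LP}=\max_{0\le x_l\le R_l}\ \min_j\begin{cases}R(A_j^c)-(1-\gamma_j)\,x(A_j^c),&j\text{ strong},\\ R(A_j^c)+(\gamma_j-1)\,x([L]),&j\text{ weak}.\end{cases}\tag{4}$$

*Proof.* See Section V. ∎

With $b$ source samples per use of the links, the capacity per link use is $b\,C(R_1/b,\dots,R_L/b)$. By statement 3) it tends to $C_{\rm LP}$ as $b\to\infty$. Thus (4) is the exact capacity when source samples are unlimited.

**Example 1 (one honest relay).** Let $L\ge2$. For each $l$, an insider with parameter $\gamma<1$ taps every link except $l$. An outsider with parameter $\gamma_0>1$ taps all links.

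First let the link rates be equal, with $\Gamma_{\gamma_0}(R)\ge R_1$. Each eavesdropper alone permits the key rate $R_1$. Together they force $C<R_1$, because a positive rate needs $r>0$ and hence $d\ne0$.

Next fix $\kappa>0$. Choose the link rates and $\gamma_0$ so that
$$R([l])=\tfrac12\log\big(1+(e^{2l\kappa}-1)/\gamma\big),\qquad \Gamma_{\gamma_0}(R)=\kappa.$$
Then $\delta(R([l]))=R([l])-l\kappa$. The layering with $\pi$ the identity, $y_l=R_l$ and $r=R$ has $d_l=R_l-\kappa$, and so it attains $\kappa$. The outsider permits no more, so $C=\kappa$.

Now consider any feasible mixture attaining $\kappa$ in (2). Strict concavity of $\Gamma_{\gamma_0}$ forces $r=R$ in each of its layerings. The insiders' constraints then read $d_l\le R_l-\kappa-\Delta$, where $\Delta=\delta(R)-d([L])\ge0$. Summing gives $(L-1)\Delta\le0$. Hence $d_l=R_l-\kappa$ and $d([l])=\delta(R([l]))$. Every layering satisfies $d([l])\le\delta(y([l]))$, by concavity of $\delta$. Strict concavity now forces $y([l])=R([l])$ in each layering of the mixture. So (2) is attained only with $L$ nontrivial layers, even with time sharing.

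## III. Principles of the Achievability

Consider a layering, and label the links so that $\pi$ is the identity. With independent standard Gaussian vectors $N_l'$, put
$$V_l=(S_l-S_{l-1})^{1/2}X+N'_l,\qquad l\in[L+1].$$
Write $\mathbb E[V_l|Z,V_{[l-1]}]=\mathbf D_lZ+\mathbf P_lV_{[l-1]}$, and define the descriptions
$$U_l=V_l-\mathbf P_lV_{[l-1]}.$$
Forming $U_l$ requires only the statistics of $Z$. For $B\subseteq[L]$, let $e_j(B)=\frac12\log|\operatorname{cov}(U_B|Z_j)|$, with $e_j(\emptyset)=0$.

The map from $V_{[l]}$ to $U_{[l]}$ is triangular with unit diagonal. Therefore
$$e_j([l])=I(V_{[l]};X|Z_j)=f_j(S_l)\qquad\text{for every }j.\tag{5}$$
Moreover, $U_l-\mathbf D_lZ$ is the innovation of $V_l$ given $(Z,V_{[l-1]})$. So the $U_l$ are conditionally independent given $Z$, and $\frac12\log|\operatorname{cov}(U_l|Z)|=f_Z(S_l)-f_Z(S_{l-1})=y_l-d_l$. Thus
$$e_j(B)=y(B)-d(B)\qquad\text{for every }B\subseteq[L],\text{ if }\Sigma_j=\Sigma_Z.\tag{6}$$

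The code follows three principles.

- Link $l$ carries a bin index of the description $U_l$.
- The remaining room on all links carries a bin index of $U_{L+1}$ together with fresh randomness.
- The key is a hash of everything that Bob decodes.

**Lemma 1.** *Let $Z$ and the eavesdroppers be arbitrary. For every feasible mixture and all sets $B_j\subseteq A_j$,*
$$C\ge\min_j\big\{R(A_j^c)+\bar g_j+y(B_j)-e_j(B_j)\big\},$$
*where $e_j$ is averaged over the mixture.*

*Proof.* See Appendix A. ∎

Take $B_j=A_j$ for insiders and $B_j=\emptyset$ for outsiders. By (6), this proves the achievability in Theorem 1.

## IV. The Converse of Theorem 1

### A. The Extremal Inequality

Let $R_K$ be achievable, and put $W=(K,M_{[L]})$. We have $H(K)\le nI(X;Y)+nR+H(K|Y^n,M_{[L]})$. So Fano's inequality and (1) give first $\log|\mathcal K|=O(n)$, and then $H(K|Y^n,M_{[L]})=o(n)$. Hence, for all $A$ and $j$,
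$$H(W|Y^n,M_A)\le nR(A^c)+o(n),\qquad nR_K\le H(W|Z_j^n,M_{A_j})+o(n).\tag{7}$$

The vectors $(\rho_j)$ of feasible mixtures form a convex set. By the minimax theorem, it suffices to show that
$$R_K\le\sup_{\text{feasible mixtures}}\sum_jw_j\rho_j\tag{8}$$
for every probability vector $w$ on $\mathcal J$.

Fix $w$. Let $a_l=\sum_{j\in\mathcal I:\,l\in A_j}w_j$, and label the links so that $a_1\ge\dots\ge a_L$. Put $a_0=\sum_{j\in\mathcal I}w_j$, $a_{L+1}=0$, and $c_l=a_l-a_{l+1}\ge0$ for $0\le l\le L$. Then $\sum_lc_l=a_0$, and every $x\in\mathbb R^L$ satisfies
$$\sum_{j\in\mathcal I}w_j\,x(A_j)=\sum_{l=1}^La_lx_l=\sum_{l=0}^Lc_l\,x([l]).\tag{9}$$
Apply this to $x_l=H(M_l|M_{[l-1]},Z^n)$. Since $H(M_A|Z^n)\ge x(A)$, with equality for $A=[l]$, the second part of (7) gives
$$nR_K\le\sum_{l=0}^Lc_lH(W|Z^n,M_{[l]})+\sum_{j\in\mathcal O}w_jH(W|Z_j^n,M_{A_j})+o(n).\tag{10}$$
The insiders' tapped sets have now been replaced by nested ones.

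Call $T_1,\dots,T_k$ a *chain over $X^n$* if they take values in Polish spaces, each $T_l$ is a function of $T_{l+1}$, the pair $(T_k,X^n)$ is independent of the observation noises, and $I(T_k;X^n)<\infty$. For a member $T$ of a chain, define
$$F(T)=I(T;X^n|Y^n),\qquad G_j(T)=I(T;Y^n)-I(T;Z_j^n),$$
and define $G_Z$ likewise.

Take $T_l=M_{[l]}$ for $0\le l\le L$, and $T_{L+1}=W$. For finite-valued $T$ we have $H(T|Z_j^n)=H(T|Y^n)+G_j(T)$, and likewise for $Z$. Also $G_j(M_{A_j})\ge0$ for outsiders. So (7), (9) and (10) yield
$$R_K\le\sum_jw_jR(A_j^c)+\frac1n\Psi(T)+o(1),\tag{11}$$
where
$$\Psi(T)=\sum_{l=0}^Lc_l\big[G_Z(T_{L+1})-G_Z(T_l)\big]+\sum_{j\in\mathcal O}w_jG_j(T_{L+1}).$$
With $\bar R_l=R([l])$ for $l\le L$ and $\bar R_{L+1}=R$, we also have
$$F(T_l)\le H(T_l|Y^n)\le n\bar R_l+o(n).\tag{12}$$

We bound $\Psi$ by the following inequality. Its case $k=2$, $\lambda=0$ contains the Gaussian optimality shown in [7] by enhancement.

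**Theorem 3.** *Let $\alpha_l\in\mathbb R$ and $\nu_l\ge0$ for $l\in[k]$. For $j\in\mathcal O$, let $\lambda_j\ge0$, $\Sigma_j\succeq\Sigma_Y$ and $\Sigma_j\succeq\Sigma_Z$. For a chain over $X^n$, put*
$$\Phi_n(T)=\sum_{l=1}^k\big[\alpha_lG_Z(T_l)-\nu_lF(T_l)\big]+\sum_{j\in\mathcal O}\lambda_jG_j(T_k).$$
*Then*
$$\frac1n\Phi_n(T)\le\sup_{0\preceq S_1\preceq\dots\preceq S_k}\Big\{\sum_{l=1}^k\big[\alpha_lg_Z(S_l)-\nu_lf_Y(S_l)\big]+\sum_{j\in\mathcal O}\lambda_jg_j(S_k)\Big\}.\tag{13}$$

The constraints (12) concern partial sums of rates, whereas feasibility concerns each link. The next lemma closes this gap.

**Lemma 2.** *Consider a mixture of layerings with $\pi$ the identity and $\mathbb Ef_Y(S_l)\le\bar R_l$ for all $l\in[L+1]$. There is a feasible mixture $(S'_l)$, with $\pi$ the identity, such that $S'_{L+1}=S_{L+1}$ and $\mathbb Eg_Z(S'_l)\le\mathbb Eg_Z(S_l)$ for all $l\in[L]$.*

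*Proof.* See Appendix B. ∎

These two results imply (8), as follows. Let $\Psi_G(S)$ denote $\Psi$ with $g_Z(S_l)$ and $g_j(S_{L+1})$ in place of $G_Z(T_l)$ and $G_j(T_{L+1})$. Let $\Psi^*$ be the supremum of $\mathbb E\Psi_G(S)$ over the mixtures in the hypothesis of Lemma 2. It is finite, because $g_Z$ and the $g_j$ are bounded.

This problem is linear in the mixture, and the zero layering satisfies its constraints strictly. By Lagrange duality, there are $\nu_l\ge0$ such that every $0\preceq S_1\preceq\dots\preceq S_{L+1}$ satisfies
$$\Psi_G(S)-\sum_{l=1}^{L+1}\nu_l\big[f_Y(S_l)-\bar R_l\big]\le\Psi^*.$$
Theorem 3 and (12) then give $\frac1n\Psi(T)\le\Psi^*+o(1)$.

Since $c_l\ge0$, Lemma 2 shows that feasible mixtures with $\pi$ the identity approach $\Psi^*$. For these, $d([l])=-\mathbb Eg_Z(S_l)$, so (9) gives
$$\sum_jw_j\rho_j=\sum_jw_jR(A_j^c)+\mathbb E\Psi_G(S).$$
Together with (11), this proves (8). It remains to prove Theorem 3.

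### B. Some Lemmas

We write $X(t)$ for the $t$-th sample, and $X({<}t)$ and $X({>}t)$ for the earlier and later samples. The first lemma uses the same auxiliary variables as [3] and [7], but keeps the remainder term.

**Lemma 3.** *For a chain $T$ over $X^n$, the variables $T_l(t)=(T_l,Y({<}t),Z({>}t))$ form a chain $T(t)$ over $X(t)$, and*
$$\Phi_n(T)\le\sum_{t=1}^n\Phi_1(T(t))-\sum_{t,l}\nu_l\,I\big(X(t);X({>}t)\,\big|\,T_l(t),Y(t)\big).$$

*Proof.* Functionals of $T_l(t)$ refer to the single sample $t$. We have
$$\begin{aligned}F(T_l)&=\sum_tI\big(T_l;X(t)\,|\,Y^n,X({>}t)\big)\\
&\overset{(a)}=\sum_tI\big(T_l,Y({<}t),Y({>}t),X({>}t);X(t)\,|\,Y(t)\big)\\
&\overset{(b)}=\sum_tI\big(T_l(t),X({>}t);X(t)\,|\,Y(t)\big)\\
&=\sum_t\Big[F(T_l(t))+I\big(X(t);X({>}t)\,|\,T_l(t),Y(t)\big)\Big],\end{aligned}$$
where

- (a) holds because the samples are independent;
- (b) holds because, given $X({>}t)$, both $Y({>}t)$ and $Z({>}t)$ add only independent noise.

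In particular $I(T_k(t);X(t))<\infty$. The other properties of a chain are immediate.

Next, telescope the differences
$$I\big(T_l;Y({\le}t),Z({>}t)\big)-I\big(T_l;Y({<}t),Z({\ge}t)\big).$$
By independence of the samples, this gives $G_Z(T_l)=\sum_tG_Z(T_l(t))$. In the same way $G_j(T_k)=\sum_tG_j(T'(t))$, where $T'(t)=(T_k,Y({<}t),Z_j({>}t))$.

Since $Z_j$ is degraded with respect to $Z$, we may realize $T'(t)$ so that $T'(t)\to T_k(t)\to X(t)$ is Markov. Then
$$G_j(T_k(t))-G_j(T'(t))=I\big(T_k(t);Y(t)|T'(t)\big)-I\big(T_k(t);Z_j(t)|T'(t)\big)\ge0,$$
because $Z_j$ is also degraded with respect to $Y$. Adding the three relations with their weights proves the lemma. ∎

**Lemma 4.** *If all $\nu_l>0$, then $\Phi_1$ attains its supremum over chains.*

*Proof.* Given a chain, let $\mu_l$ be the conditional law of $X$ given $T_l$. It is a random element of the space $\mathcal P(\mathbb R^p)$ of probability measures, with the weak topology. Replacing $T_l$ by the sufficient statistic $\mu_{[l]}$ does not change $\Phi_1$. So we may maximize over the set $\Omega$ of laws of $(X,\mu_1,\dots,\mu_k)$ in which $X\sim\mathcal N(0,\Sigma_X)$ and $\mu_l$ is the conditional law of $X$ given $\mu_{[l]}$. We set $\Phi_1=-\infty$ where $I(\mu_{[k]};X)=\infty$.

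The set $\Omega$ is tight, because each $\mu_l$ has the fixed mean measure $\mathcal N(0,\Sigma_X)$. It is weakly closed, because the condition on $\mu_l$ says that
$$\mathbb E\Big[\Big(\phi(X)-\int\phi\,d\mu_l\Big)\chi(\mu_{[l]})\Big]=0$$
for all bounded continuous $\phi$ and $\chi$. Hence $\Omega$ is compact.

By lower semicontinuity of relative entropy, each of $I(\mu_{[l]};X)$, $I(\mu_{[l]};Y)$ and $I(X;Y|\mu_{[l]})$ is the expectation of a nonnegative lower semicontinuous function of $\mu_l$. Each is therefore lower semicontinuous on $\Omega$. The last two sum to the finite constant $I(X;Y)$, so both are continuous. The same holds for $Z$ and $Z_j$.

Thus $G_Z$ and $G_j$ are continuous, and $F(\mu_{[l]})=I(\mu_{[l]};X)-I(\mu_{[l]};Y)$ is lower semicontinuous. So $\Phi_1$ is upper semicontinuous and has a maximum on $\Omega$. The maximum is nonnegative, so the maximizer has $I(\mu_{[k]};X)<\infty$. ∎

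### C. Proof of Theorem 3

We may assume that all $\nu_l>0$. Indeed, increasing each $\nu_l$ by $\epsilon$ does not increase the right side of (13), and for a fixed chain we can then let $\epsilon\to0$. Let $\Phi^*=\max\Phi_1$. Lemma 3 gives $\Phi_n\le n\Phi^*$, so it suffices to evaluate a maximizing chain.

Take two independent copies $(T^a,X^a)$ and $(T^b,X^b)$ of a maximizer, each with its own noises. Put
$$X(1)=\frac{X^a+X^b}{\sqrt2},\qquad X(2)=\frac{X^a-X^b}{\sqrt2},$$
and rotate the observations in the same way. This produces two i.i.d. samples of the source. The variables $T_l=(T_l^a,T_l^b)$ form a chain over them, and $\Phi_2(T)=2\Phi^*$. By Lemma 3,
$$2\Phi^*\le2\Phi^*-\sum_l\nu_l\,I\big(X(1);X(2)\,|\,T_l,Y(1),Z(2)\big).$$
So for each $l$, the vectors $X(1)$ and $X(2)$ are independent given $(T_l,Y(1),Z(2))$.

Their law given $(T_l,Y(1),Z(2))$ is their law given $T_l$, reweighted by a product of two Gaussian likelihoods. One factor depends on $X(1)$, the other on $X(2)$, and both are strictly positive. Dividing by them shows that $X(1)$ and $X(2)$ are independent given $T_l$ alone.

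Given $T_l$, therefore, $X^a$ and $X^b$ are independent, and so are their sum and difference. The Kac–Bernstein theorem [19] states that real random variables with this property are Gaussian with equal variances. Applied to every linear functional, it shows that the law of $X^a$ given $T_l^a$ and the law of $X^b$ given $T_l^b$ are almost surely Gaussian with the same covariance. The copies are independent, so this covariance is a constant matrix $\mathbf Q_l$.

Finite mutual information gives $\mathbf Q_l\succ0$. The law of total covariance gives $\Sigma_X\succeq\mathbf Q_1\succeq\dots\succeq\mathbf Q_k$. So the matrices $S_l=\mathbf Q_l^{-1}-\Sigma_X^{-1}$ are admissible in (13).

Finally, $\operatorname{cov}(X^a|T_l^a,Y^a)=(\Sigma_Y^{-1}+S_l)^{-1}$, and similarly for the other observations. Hence $F(T_l^a)=f_Y(S_l)$, $G_Z(T_l^a)=g_Z(S_l)$ and $G_j(T_l^a)=g_j(S_l)$. This proves (13). ∎

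## V. Proof of Theorem 2

### A. A Concavity Lemma

Normalize $\Sigma_X=1$. An observation with parameter $\gamma\in(0,1/\Sigma_Y]$ is equivalent to $Z_\gamma=\sqrt{1-v}\,X+\sqrt v\,N$, where $v=\gamma\Sigma_Y$. Bob has $\gamma=1$. For a finite-valued, possibly randomized function $T$ of $X^n$, put $H_\gamma(T)=\frac1nH(T|Z_\gamma^n)$. This is nonnegative and nondecreasing in $\gamma$.

**Lemma 5.** *The function $\gamma\mapsto e^{2H_\gamma(T)}$ is concave, and hence so is $H_\gamma(T)$. Moreover:*

*1) $H_\gamma(T)-H_1(T)\ge\Gamma_\gamma(H_1(T))$ for $\gamma\le1$;*

*2) there is an $r\in[0,H_1(T)]$ such that $H_\gamma(T)-H_1(T)\le\Gamma_\gamma(r)$ for all $\gamma$.*

*Proof.* Costa's inequality [17] states that, for a random vector $\xi\in\mathbb R^n$ with finite second moment and an independent standard Gaussian $N^n$, the function $\exp\{\frac2nh(\xi+\sqrt s\,N^n)\}$ is concave in $s>0$. Let $P_\tau(s)$ be this function for the law of $X^n$ given $T=\tau$. Then
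$$\exp\{\tfrac2nh(Z_\gamma^n|T=\tau)\}=(1-v)P_\tau\big(v/(1-v)\big)$$
is concave in $v\in(0,1)$, being a perspective of $P_\tau$. A weighted geometric mean of positive concave functions is concave, and
$$H(T|Z_\gamma^n)=H(T)-\tfrac n2\log2\pi e+h(Z_\gamma^n|T).$$
So $\phi(\gamma)=e^{2H_\gamma(T)}$ is concave. The endpoint $v=1$ follows by continuity, since $I(T;Z_\gamma^n)\le\frac n2\log\frac1v$.

As $\phi\ge1$, concavity gives $\phi(\gamma)\ge\gamma\phi(1)+1-\gamma$ for $\gamma\le1$. This is statement 1).

The left tangent at $1$ gives $\phi(\gamma)\le\phi(1)[1+q(\gamma-1)]$ for some $q\ge0$. Letting $\gamma\to0$ shows that $1-q\ge1/\phi(1)$. Statement 2) follows with $e^{-2r}=1-q$. ∎

### B. Statements 1) and 2)

Apply the second part of Lemma 5 to $W$. By (7), along a subsequence the resulting numbers converge to some $r\in[0,R]$. We claim that, for every $A$ and every fixed $\gamma$,
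$$\tfrac1nH(W|Z_\gamma^n,M_A)\le\rho(\gamma,A,r)+o(1).\tag{14}$$
By (7), the left side is at most
$$R(A^c)+\Gamma_\gamma(r)-[H_\gamma(M_A)-H_1(M_A)]+o(1).$$
For $\gamma\ge1$ the bracket is nonnegative. For $\gamma<1$ it is at least $\Gamma_\gamma(R(A))$, by Lemma 5 and $H_1(M_A)\le R(A)$. For $\gamma<1$ the left side of (14) is also at most $R(A^c)+o(1)$, since $Y$ is degraded with respect to $Z_\gamma$. This proves (14).

The converse of statement 2) follows from (7) and (14). For achievability, label the links so that each strong eavesdropper taps a set $[l]$. Take the layering with $\pi$ the identity and
$$f_Y(S_l)=\min\{r,R([l])\},\qquad S_{L+1}=S_L.\tag{15}$$
It is feasible. Apply Lemma 1 and (5), with $B_j=A_j$ for strong $j$ and $B_j=\emptyset$ for weak $j$.

For statement 1), note that (3) is the base polytope of the monotone submodular function $B\mapsto\delta(\min\{r,R(B)\})$. By [15], its vertices are the vectors of successive increments of this function along the orderings of $[L]$. These are exactly the vectors $d$ of the layerings (15), one for each ordering. Their mixtures are feasible, so Theorem 1 gives achievability.

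For the converse, fix $w$ and insert (14) into (10). Let $d$ be the vertex for the ordering used in (10). Then $\rho(\gamma,[l],r)=R([l]^c)-d([l]^c)$, and (9) gives
$$R_K\le\sum_{j\text{ strong}}w_j\big[R(A_j^c)-d(A_j^c)\big]+\sum_{j\text{ weak}}w_j\big[R(A_j^c)+\Gamma_{\gamma_j}(r)\big].$$
The number $r$ does not depend on $w$. The minimax theorem on the polytope (3) completes the proof. ∎

### C. Statement 3)

*Achievability.* Take $x$ as in (4), and put $r=x([L])$. If $r=0$, use the zero layering. Otherwise, with probability $x_l/r$, use a layering with $\pi(1)=l$, $S_1=\dots=S_{L+1}=S$ and $f_Y(S)=r$. This mixture has $y_l=x_l$, so it is feasible.

In each of its layerings, all descriptions but the first are independent standard noise. Hence $e_j(B)=f_j(S)\,x(B)/r$. For strong $j$, the term in Lemma 1 with $B_j=A_j$ is
$$R(A_j^c)+\frac{x(A_j^c)}r\,\Gamma_{\gamma_j}(r)\ge R(A_j^c)-(1-\gamma_j)x(A_j^c),$$
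by convexity of $\Gamma_{\gamma_j}$. For weak $j$, the term with $B_j=\emptyset$ is $R(A_j^c)+\Gamma_{\gamma_j}(r)$. When $\gamma\ge1$,
$$|\Gamma_\gamma''(r)|=\frac{2\gamma(\gamma-1)e^{2r}}{(\gamma e^{2r}+1-\gamma)^2}\le2\gamma(\gamma-1),$$
so $\Gamma_\gamma(r)\ge(\gamma-1)r-\gamma(\gamma-1)R^2$. This proves the lower bound.

*Converse.* Write $H_\gamma(B)=H_\gamma(M_B)$. Let $\sigma$ be the left derivative of $H_\gamma(W)$ at $\gamma=1$. Monotonicity, concavity and nonnegativity give $0\le\sigma\le H_1(W)\le R+o(1)$. By (7),
$$R_K\le\begin{cases}R(A_j^c)+(\gamma_j-1)\sigma+o(1),&j\text{ weak},\\ k_j+o(1),&j\text{ strong},\end{cases}\tag{16}$$
where $k_j=H_{\gamma_j}([L])-H_{\gamma_j}(A_j)$. The first line uses the tangent at $1$ and $H_{\gamma_j}(A_j)\ge H_1(A_j)$. The second uses $H(K|Z_j^n,M_{[L]})\le H(K|Y^n,M_{[L]})=o(n)$.

Fix a probability vector $w$ on $\mathcal J$, and put
$$\eta=\sum_{j\text{ weak}}w_j(\gamma_j-1),\qquad \beta_j=w_j(1-\gamma_j),\qquad u_l=\Big(\eta-\sum_{j\text{ strong}:\ l\notin A_j}\beta_j\Big)^+.$$
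The maximum over $x$ of the $w$-average of the terms in (4) is $\sum_jw_jR(A_j^c)+\sum_lu_lR_l$. By (16) and the minimax theorem, it suffices to show that
$$\eta\sigma\le\sum_lu_lR_l+\sum_{j\text{ strong}}w_j\big[R(A_j^c)-k_j\big]+o(1).\tag{17}$$
If there is no strong eavesdropper, this follows from $\sigma\le R+o(1)$. Otherwise, number the strong eavesdroppers so that $\gamma_1\le\dots\le\gamma_s$.

For a set function $\phi$ with $\phi(\emptyset)=0$, the Lovász extension is
$$\hat\phi(z)=\int_0^\infty\phi(\{l:z_l>t\})\,dt,\qquad z\in\mathbb R_+^L.$$
It satisfies $\hat\phi(z+c\mathbf 1)=\hat\phi(z)+c\phi([L])$ for $c\ge0$, and it is subadditive when $\phi$ is submodular [18]. Each $H_\gamma$ is submodular.

For $\gamma<1$, define $\psi_\gamma=(H_1-H_\gamma)/(1-\gamma)$. This is a chord slope of a nonnegative, nondecreasing, concave function. So $\psi_\gamma(B)$ is nonincreasing in $\gamma$, and
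$$0\le\psi_\gamma(B)\le H_1(B)\le R(B).$$

Put $z^0=u$ and $z^j=z^{j-1}+\beta_j\mathbf 1_{A_j^c}$ for $j\in[s]$. Subadditivity gives
$$\hat H_1(z^j)-\hat H_1(z^{j-1})\le\beta_jR(A_j^c).$$
Applied to $z^{j-1}+\beta_j\mathbf 1=z^j+\beta_j\mathbf 1_{A_j}$, it also gives
$$\hat H_{\gamma_j}(z^j)-\hat H_{\gamma_j}(z^{j-1})\ge\beta_jk_j.$$
Subtracting and dividing by $1-\gamma_j$, we obtain
$$\hat\psi_{\gamma_j}(z^j)\le\hat\psi_{\gamma_j}(z^{j-1})+w_j\big[R(A_j^c)-k_j\big].$$
Since $\hat\psi_{\gamma_j}\le\hat\psi_{\gamma_{j-1}}$ and $\hat\psi_{\gamma_1}(u)\le\sum_lu_lR_l$, induction yields
$$\hat\psi_{\gamma_s}(z^s)\le\sum_lu_lR_l+\sum_{j=1}^sw_j\big[R(A_j^c)-k_j\big].$$

On the other hand, $z^s\ge\eta\mathbf 1$ and $\psi_{\gamma_s}\ge0$. Using $H_1([L])=H_1(W)-o(1)$ and $H_{\gamma_s}([L])\le H_{\gamma_s}(W)$, we get
$$\hat\psi_{\gamma_s}(z^s)\ge\eta\,\psi_{\gamma_s}([L])\ge\eta\,\frac{H_1(W)-H_{\gamma_s}(W)}{1-\gamma_s}-o(1)\ge\eta\sigma-o(1).$$
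This proves (17). ∎

## VI. Conclusion

We have studied key generation over links whose privacy depends on the eavesdropper. For vector Gaussian sources with insiders and outsiders as in Theorem 1, the capacity is determined for every family of tapped sets. For scalar sources with arbitrary eavesdroppers, it is determined for nested sets, and for all sets when source samples are unlimited.

Two Gaussian cases remain open: vector eavesdroppers outside the assumption of Theorem 1, and non-nested scalar eavesdroppers of unequal strengths when source samples are limited. Discrete sources are also open, since the orthogonalization in Section III relies on Gaussian structure.

## Appendix A: Proof of Lemma 1

We use three standard facts.

- *Dithered quantization* [20]. For every $\epsilon>0$ there is a lattice in some $\mathbb R^m$ such that a vector $\Theta$, uniform on its Voronoi cell, has $\mathbb E\|\Theta\|^2=m$ and $h(\Theta)\ge m(\frac12\log2\pi e-\epsilon)$. For any lattice, let $Q$ be the nearest-point map, and let the uniform dither $\Theta$ be independent of a pair $(\xi,E)$. Then the error $\tilde N=Q(\xi+\Theta)-\Theta-\xi$ is distributed as $\Theta$ and is independent of $(\xi,E)$. If $\xi$ has a finite second moment, then
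$$H(Q(\xi+\Theta)|\Theta,E)=h(\xi+\tilde N|E)-h(\Theta).\tag{18}$$
- *Slepian–Wolf coding* [21]. Finite-valued i.i.d. sources $T_l$ can be recovered from separate bin indices and side information $E$ if, for each nonempty $B$, the bin rates in $B$ sum to more than the entropy of $T_B$ given $E$ and the other sources. Continuous $E$ is covered by fine quantization.
- *Privacy amplification* [22], [23]. Let $(T^N,E^N)$ be i.i.d. with $T$ finite-valued. Let $J$ be a function of $T^N$ with at most $e^{N\theta}$ values, and let $0<\kappa<H(T|E)-\theta$. If $K$ is a two-universal hash of $T^N$ with $\lfloor e^{N\kappa}\rfloor$ values, then $\log|\mathcal K|-H(K|E^N,J)$, averaged over the hash, tends to $0$.

Mixing in the zero layering with a small weight, we may assume that $y_l<R_l$ and $r<R$. Put $y_{L+1}=r-y([L])$.

*Quantization.* Consider one layering, with $\pi$ the identity. View $X^m$ as a $p\times m$ array, and let $Q$ act on each row. Let $\Theta=(\Theta_l)$ consist of independent arrays with independent dither rows. Following [14], define recursively, for $l\in[L+1]$,
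$$T_l=Q\big((S_l-S_{l-1})^{1/2}X^m-\mathbf P_l\tilde V_{[l-1]}+\Theta_l\big),$$
$$\tilde U_l=T_l-\Theta_l,\qquad\tilde V_l=\tilde U_l+\mathbf P_l\tilde V_{[l-1]}.$$
Then $\tilde V_l=(S_l-S_{l-1})^{1/2}X^m+\tilde N_l$, where the $\tilde N_l$ are independent of one another and of the sources. So the time-averaged joint second moments of $\tilde U$, $\tilde V$ and the sources equal those of the Gaussian model in Section III.

Apply (18), and bound each conditional differential entropy by the Gaussian entropy of the linear prediction error. This gives
$$H(T_l|T_{[l-1]},Y^m,\Theta)\le h(\tilde U_l|\tilde V_{[l-1]},Y^m)-h(\Theta_l)\le m(y_l+p\epsilon),$$
and, by the chain rule, for $B\subseteq[L]$,
$$H(T_B|Z_j^m,\Theta)\le h(\tilde U_B|Z_j^m)-\sum_{l\in B}h(\Theta_l)\le m\big(e_j(B)+Lp\epsilon\big).$$
The same Gaussian bound, applied to $h(X^m|\tilde V_{[L+1]},Z_j^m)$, gives
$$H(T_{[L+1]}|Z_j^m,\Theta)\ge I(X^m;\tilde V_{[L+1]}|Z_j^m)\ge mf_j(S_{L+1}).$$

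The vector of all these entropies is an average over $\Theta$. It is therefore a finite convex combination of its values at fixed dithers for which the $T_l$ have finite entropy. Concatenate independent blocks that use these dithers, and the layerings of the mixture, in suitable proportions. Then truncate each $T_l$ to a finite alphabet, which changes the entropies arbitrarily little.

After renaming $m$ and $\epsilon$, we obtain finite-valued functions $T_1,\dots,T_{L+1}$ of $X^m$ such that, for all $j$,
$$\begin{aligned}\tfrac1mH(T_B|T_{[L+1]\setminus B},Y^m)&\le y(B)+\epsilon,&&B\subseteq[L+1],\\
\tfrac1mH(T_B|Z_j^m)&\le e_j(B)+\epsilon,&&B\subseteq[L],\\
\tfrac1mH(T_{[L+1]}|Z_j^m)&\ge r+\bar g_j-\epsilon.\end{aligned}\tag{19}$$
Here $\epsilon>0$ is as small as we wish, and no shared randomness remains.

*Encoding and decoding.* Alice appends to $T_{L+1}$ an independent finite-valued variable of entropy $m\omega$, where $\omega=R-r-(2L+3)\epsilon>0$. She takes $N$ independent blocks, so that $n=mN$.

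For $l\le L$, link $l$ carries a bin index of $T_l^N$ at rate $y_l+2\epsilon$ per source sample. A bin index of $T_{L+1}^N$, at rate $y_{L+1}+\omega+2\epsilon$, is split among the links, with at most $R_l-y_l-2\epsilon$ on link $l$. It fits, because the total rate is $R-\epsilon$. By (19) and Slepian–Wolf coding, Bob recovers $T_{[L+1]}^N$ with vanishing error probability. The key is a two-universal hash of this sequence.

*Key leakage.* Give eavesdropper $j$ the whole sequence $T_{B_j}^N$, which determines the bin indices of these descriptions. The rest of $M_{A_j}$ has rate at most $R(A_j)-y(B_j)$. By (19),
$$\tfrac1mH(T_{[L+1]}|Z_j^m,T_{B_j})\ge r+\bar g_j+\omega-e_j(B_j)-2\epsilon.$$
Privacy amplification therefore gives (1) for eavesdropper $j$, on average over the hash, at every positive key rate below
$$R(A_j^c)+\bar g_j+y(B_j)-e_j(B_j)-(2L+5)\epsilon.$$
Summing the leakages over the finite set $\mathcal J$ shows that one hash serves all eavesdroppers. Letting $\epsilon\to0$ proves the lemma. ∎

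## Appendix B: Proof of Lemma 2

For $0\le l\le L$, put $\tau_l=\mathbb Ef_Y(S_l)$ and $\zeta_l=\mathbb Eg_Z(S_l)$. The $\tau_l$ are nondecreasing. Since $f_Y$ is strictly increasing in the semidefinite order, $\tau_l=\tau_{l'}$ implies $S_l=S_{l'}$ almost surely. If $\tau_L=0$, the mixture is already feasible.

Otherwise, let $\varphi$ be the lower convex envelope of the points $(\tau_l,\zeta_l)$ on $[0,\tau_L]$. It is piecewise linear, with corners at indices $0=i_0<i_1<\dots<i_q$ that have strictly increasing abscissas. Let $\tau^*$ minimize $\varphi$, and put $\tau'_l=\min\{\bar R_l,\tau^*\}$, with $\tau'_0=0$. Since $\varphi$ is nonincreasing on $[0,\tau^*]$ and $\tau_l\le\bar R_l$,
$$0\le\tau'_l-\tau'_{l-1}\le R_l,\qquad\varphi(\tau'_l)\le\varphi(\tau_l)\le\zeta_l.\tag{20}$$

Let $\xi$ be uniform on $(0,1)$ and independent of the layering. For $\tau=(1-\theta)\tau_{i_a}+\theta\tau_{i_{a+1}}$ with $\theta\in[0,1]$, let $i(\tau)=i_{a+1}$ if $\xi<\theta$, and $i(\tau)=i_a$ otherwise. For each $\xi$, the index $i(\tau)$ is nondecreasing in $\tau$.

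Hence $S'_l=S_{i(\tau'_l)}$ for $l\in[L]$, together with $S'_{L+1}=S_{L+1}$, defines a finitely supported mixture of layerings. It satisfies $\mathbb Ef_Y(S'_l)=\tau'_l$ and $\mathbb Eg_Z(S'_l)=\varphi(\tau'_l)$. The lemma follows from (20). ∎
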